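\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\x}{\bm{x}}

\begin{document}

\title{\huge Control under nested signal temporal logic specifications: a short proof of a corrected synthesis theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Tan and Dimarogonas proposed a continuous-time controller for nested signal temporal logic (STL) specifications. It combines a signal temporal logic tree (sTLT), control barrier functions (CBFs), and an event-triggered update of start times. We give a short, self-contained proof that every feasible run of this controller satisfies the specification, under their CBF design conditions and two provisos: start times are fixed from the root downward, and the relevant CBFs are nonnegative at time zero and after each event. The provisos are missing from the printed theorem, and scalar examples show that neither can be dropped. No further restriction is placed on the formula or the dynamics. The proof consists of one induction on the formula and a sign argument for the CBFs. It avoids the path-by-path equivalence between sTLT and STL on which the original proof rests. We show that this equivalence fails in both directions, and prove it for all until-free formulas under an amended tree semantics.
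\end{abstract}

\section{Introduction}

Signal temporal logic (STL) \cite{MN} expresses timed requirements on continuous signals, such as reaching a region before a deadline and then remaining there. Lindemann and Dimarogonas \cite{LD} showed how to enforce a fragment of STL by means of control barrier functions (CBFs) \cite{Ames}. In that fragment, no temporal operator occurs inside another.

Yu, Tan and Dimarogonas \cite{YTD} extended the method to nested formulas. Building on temporal logic trees \cite{Gao} and on the link between STL and reachability \cite{Chen}, they attach to a formula a signal temporal logic tree (sTLT), assign a CBF to each temporal operator, and update the activation times online. Their main result \cite[Thm.~3]{YTD} states that if the initial state lies in the root set and the online program is feasible, then the trajectory satisfies the formula.\footnote{All references to \cite{YTD} concern the arXiv text.} The proof splits the tree into complete paths, shows that each path is satisfied, and recombines the paths through a compressed Boolean tree. It then applies an equivalence between the tree and the formula \cite[Thms.~1 and~2]{YTD}. We know of no other proof of this result.

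Later work treats nesting with different controllers. Marchesini et al.\ \cite{Mar} encode two nested operators by time windows, for linear systems. Rousseas and Dimarogonas \cite{RD} develop composition rules for such windows, with separate results for the different nesting patterns. The closest argument to ours is that of Peng et al.\ \cite[Thm.~1]{Peng}. They prove by structural induction that a recursively assembled CBF is sound, with all times chosen in advance. Their induction follows one instant per subformula, so the ``always'' step needs a comparison with the CBFs of a family of shifted formulas. Ours follows a set of instants, which makes that step immediate.

The theorem of \cite{YTD} is false as printed, so it cannot be proved verbatim. This paper does the following.
\begin{enumerate}
\item We prove it for all nested formulas and all systems considered in \cite{YTD}, under the design conditions of \cite{YTD} and two added assumptions (Theorem~\ref{thm:main}). Assumption (A1) says that a node is triggered only after the start time of its parent is fixed. Assumption (A2) says that the top-layer CBFs start nonnegative, and that the CBF of a triggered node is nonnegative after its update.
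\item We prove an equivalence between an until-free formula and its tree, under an amended tree semantics (Theorem~\ref{thm:tree}). Only its easy direction is needed for control.
\item We show that neither (A1) nor (A2) can be omitted, and that Theorems~1 and~2 of \cite{YTD} fail under their original semantics.
\end{enumerate}

The simplification comes from one observation: the controller already maintains a single time window for each node of the whole tree. If the predicates hold on their windows, then so does every subformula. Complete paths, tree compression, backtracking, and all properties of reachable sets then drop out of the correctness proof. The tree, the windows, and the handover from one CBF to the next are due to \cite{YTD}. Induction over sets of times is a standard device, close to the interval propagation used for monitoring in \cite{MN}. No outside result is used in the proofs.

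Sec.~II fixes the setting. Sec.~III recalls the controller and proves both theorems. Sec.~IV contains the counterexamples, and Sec.~V concludes.

\section{Preliminaries and Problem Formulation}

\textbf{Notation.} For $A,B\subseteq\R$, let $A+B=\{a+b: a\in A,\ b\in B\}$. For a signal $\x$ and a set of times $W$, let $\x(W)=\{\x(t):t\in W\}$.

The system is
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in U\subseteq\R^m,
\end{equation}
with $f$ locally Lipschitz. A \emph{trajectory} is a locally absolutely continuous $\x:[0,\infty)\to\R^n$ that solves \eqref{sys} almost everywhere for some measurable $U$-valued input. We write $x_0=\x(0)$.

\subsection{Signal temporal logic}

A predicate $\mu$ holds at a state $x$ if $g_\mu(x)\ge0$, where $g_\mu:\R^n\to\R$. The \emph{literals} are $\top$, $\mu$ and $\neg\mu$. Formulas are built from literals with $\wedge$, $\vee$, $\F_{[a,b]}$, $\G_{[a,b]}$ and $\mathsf U_{[a,b]}$, where $0\le a\le b<\infty$. We write $(\x,t)\models\varphi$ if $\varphi$ holds along $\x$ at time $t$. Literals are evaluated at $\x(t)$, and $\wedge,\vee$ have their usual meaning. At time $t$,
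\begin{itemize}
\item $\F_{[a,b]}\varphi$ holds if $\varphi$ holds at some $t'\in[t+a,t+b]$;
\item $\G_{[a,b]}\varphi$ holds if $\varphi$ holds at all $t'\in[t+a,t+b]$;
\item $\varphi_1\mathsf U_{[a,b]}\varphi_2$ holds if $\varphi_2$ holds at some $t'\in[t+a,t+b]$ and $\varphi_1$ holds throughout $[t,t']$.
\end{itemize}

\subsection{Reachability operators}

For $X\subseteq\R^n$, let $\mathcal R^{\F}_{[a,b]}(X)$ be the set of initial states of trajectories that are in $X$ at some time in $[a,b]$. Define $\mathcal R^{\G}_{[a,b]}(X)$ in the same way, with ``all times'' in place of ``some time''. In the notation of \cite{YTD}, these sets are $\mathcal R^M(X,[a,b])$ and $\overline{\mathcal R^m(\overline X,[a,b])}$, where the bar denotes the complement.

\subsection{Time-varying control barrier functions}

Let $J$ be a compact interval and $\bb:\R^n\times J\to\R$ a $C^1$ function. Let $\alpha:\R\to\R$ be increasing, with $\alpha(0)=0$. The \emph{CBF constraint} is
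\begin{equation}\label{cbf}
\frac{\partial\bb}{\partial x}(x,t)f(x,u)+\frac{\partial\bb}{\partial t}(x,t)\ge-\alpha(\bb(x,t)).
\end{equation}
The CBF is \emph{valid} if some $u\in U$ meets \eqref{cbf} wherever $\bb\ge0$. The next fact is standard.

\begin{lemma}\label{lem:sign}
If \eqref{cbf} holds along a trajectory almost everywhere on $[t',t'']\subseteq J$ and $\bb(\x(t'),t')\ge0$, then $\bb(\x(t),t)\ge0$ on $[t',t'']$.
\end{lemma}

\begin{proof}
The function $\beta(t)=\bb(\x(t),t)$ is absolutely continuous. Suppose $\beta(t)<0$, and let $r$ be its last zero before $t$. On $(r,t)$ we have $\dot\beta\ge-\alpha(\beta)\ge0$ almost everywhere. Hence $\beta(t)\ge\beta(r)=0$, a contradiction.
\end{proof}

\subsection{Problem formulation}

A formula is \emph{nested} if its outermost operator is temporal and one of the arguments contains another temporal operator.

\begin{problem}
Given \eqref{sys} and a nested formula $\varphi$, find an input whose trajectory satisfies $(\x,0)\models\varphi$.
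\end{problem}

\section{Solving the Control Synthesis Problem}

\subsection{sTLT and its construction}

Following \cite{YTD}, rewrite $\varphi$ by the rules
\begin{align*}
\varphi_1\mathsf U_{[a,b]}\varphi_2&\ \to\ \G_{[0,b]}\varphi_1\wedge\F_{[a,b]}\varphi_2,\\
\Theta(\varphi_1\vee\varphi_2)&\ \to\ \Theta\varphi_1\vee\Theta\varphi_2,\quad \Theta\in\{\F_{[a,b]},\G_{[a,b]}\},
\end{align*}
and distribute $\wedge$ over $\vee$. The result $\hat\varphi$ is a disjunction of formulas built from literals with $\wedge$, $\F$ and $\G$ only. In each rule the right side implies the left side, and all operators are monotone in their arguments. Therefore
\begin{equation}\label{rewrite}
(\x,t)\models\hat\varphi\ \Rightarrow\ (\x,t)\models\varphi .
\end{equation}
If $\varphi$ is nested, every literal of $\hat\varphi$ lies in the scope of a temporal operator.

The sTLT $\mathcal T_\psi$ of an until-free formula $\psi$ is its syntax tree, in which each node $v$ carries its subformula $\psi_v$ and a set $\X_v$. (We keep only the set nodes of \cite{YTD}.) At a leaf, $\X_v$ is the set of states where the literal holds.\footnote{For $\neg\mu$ this is $\{g_\mu<0\}$. In \cite{YTD} that leaf is defined as the satisfying set of $\neg\mu$, but is also written as $\{-g_\mu\ge0\}$. We use the former, since $\neg\mu$ is false where $g_\mu=0$.} At a node with outermost operator $\wedge$, $\vee$, $\F_{[a,b]}$ or $\G_{[a,b]}$, it is obtained from the sets of the children by $\cap$, $\cup$, $\mathcal R^{\F}_{[a,b]}$ or $\mathcal R^{\G}_{[a,b]}$, respectively.

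Let $p(v)$ be the parent of $v$. Call $v$ \emph{temporal} if the outermost operator of $\psi_{p(v)}$ is $\F$ or $\G$. The \emph{predecessor} of a temporal node is the nearest temporal node strictly above it. A temporal node without a predecessor is \emph{top-layer}.

\subsection{sTLT semantics}

\begin{definition}\label{def:coding}
A \emph{coding} of $\mathcal T_\psi$ from time $t_0\ge0$ assigns a set of times $W_v$ to each node. The root receives $\{t_0\}$. The children $v,v'$, or the only child $v$, of a node $p$ obey the rule for the outermost operator of $\psi_p$:
\begin{itemize}
\item $\wedge$: $W_v=W_{v'}=W_p$;
\item $\vee$: $W_v\cup W_{v'}=W_p$;
\item $\G_{[a,b]}$: $W_v=W_p+[a,b]$;
\item $\F_{[a,b]}$: $W_v=\{t+\tau(t):t\in W_p\}$ for some function $\tau:W_p\to[a,b]$.
\end{itemize}
\end{definition}

This amends the time interval coding of \cite{YTD}. There, each root-to-leaf path has its own coding, $\tau$ is constant, and a disjunction passes $W_p$ on unchanged. Sec.~IV-A shows why the first two features must change.

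\subsection{Relations between $\mathcal T_\psi$ and $\psi$}

\begin{theorem}\label{thm:tree}
For an until-free formula $\psi$, a trajectory $\x$ and $t_0\ge0$, the following are equivalent:
\begin{itemize}
\item[i)] $(\x,t_0)\models\psi$;
\item[ii)] some coding from $t_0$ has $\x(W_v)\subseteq\X_v$ at every node;
\item[iii)] some coding from $t_0$ has $\x(W_v)\subseteq\X_v$ at every leaf.
\end{itemize}
\end{theorem}

\begin{proof}
Call $v$ \emph{good} if $\psi_v$ holds at every time in $W_v$. Clearly ii) implies iii).

iii)$\Rightarrow$i). The leaves are good. Suppose the children of $p$ are good, and let $t\in W_p$. For $\wedge$ or $\vee$, the time $t$ lies in both or in one of the children's sets, respectively. For $\G_{[a,b]}$, the child's set contains $[t+a,t+b]$, and for $\F_{[a,b]}$ it meets that interval. In each case $\psi_p$ holds at $t$. By induction the root is good.

i)$\Rightarrow$ii). The root is good, and we choose the other sets from the top down. If $p$ is good, the rules for $\wedge$ and $\G$ give good children. For $\vee$, give each child those times in $W_p$ at which its formula holds. For $\F$, let $t+\tau(t)$ be a time at which the child's formula holds. Thus all nodes are good. Finally, $(\x,t)\models\psi_v$ implies $\x(t)\in\X_v$, by induction from the leaves: in the two temporal cases, $\x(t+\cdot)$ is a trajectory of the kind required by $\mathcal R^{\F}$ or $\mathcal R^{\G}$.
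\end{proof}

Taking $\psi=\hat\varphi$ gives the corrected form of \cite[Thm.~1]{YTD}, and \eqref{rewrite} then gives that of \cite[Thm.~2]{YTD}. Below we use only iii)$\Rightarrow$i).

\subsection{Design of CBFs}

The controller selects one disjunct $\psi$ of $\hat\varphi$ offline. From now on we work in $\mathcal T_\psi$, which contains no $\vee$.

\subsubsection{Time encoding for the sTLT}
For a non-root node $v$, set
\[
(I_v,d_v)=\begin{cases}
(\{0\},\,0)&\text{if $p(v)$ has operator }\wedge,\\
([a,b],\,0)&\text{if $p(v)$ has operator }\F_{[a,b]},\\
(\{a\},\,b-a)&\text{if $p(v)$ has operator }\G_{[a,b]}.
\end{cases}
\]
Each node has a duration $D_v$ and a start interval $S_v=[\underline s_v,\bar s_v]$. At the root they are $0$ and $\{0\}$. Elsewhere $D_v=D_{p(v)}+d_v$ and, initially,
\begin{equation}\label{rec}
S_v=S_{p(v)}+I_v .
\end{equation}
Call $v$ \emph{fixed} if $S_v$ is a single point. An unfixed node $w$ can \emph{fire} at time $t$ if $t\in S_w$ and $\x(t)\in\X_w$. At this \emph{event}, $S_w$ becomes $\{t\}$, and \eqref{rec} is reapplied from the top down to the nodes that are still unfixed. These are Algorithms~3 and~4 of \cite{YTD}.

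With the current start intervals, put
\[
e_v=\bar s_v+D_v,\qquad \ell_v=\min\{e_{p(v)},\underline s_v\}.
\]
The \emph{window} of $v$ is $W_v=[\bar s_v,e_v]$. The \emph{time domain} of a temporal node is $J_v=[\ell_v,e_v]\supseteq W_v$. Our first added assumption is a guard on the trigger.

\medskip
\noindent\textbf{(A1)} \emph{Events are processed one at a time, and a node fires only if its parent is fixed.}
\medskip

\begin{lemma}\label{lem:time}
Under (A1), the following hold throughout a run.
\begin{itemize}
\item[a)] The windows form a coding from time $0$.
\item[b)] A temporal node $v$ has $\ell_v\in J_q$ if it has a predecessor $q$, and $\ell_v=0$ otherwise.
\item[c)] If $w$ fires at time $t$, then $w$ is temporal, and only $w$ and the nodes below it are changed. Each node $v$ strictly below $w$ has not fired, and has $\ell_v\ge t$ after the event.
\end{itemize}
\end{lemma}

\begin{proof}
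Equation \eqref{rec} holds as long as $v$ is unfixed. When $v$ becomes fixed, either by \eqref{rec} or by firing, its parent is fixed too, and $S_v\subseteq S_{p(v)}+I_v$. Neither interval changes again. So we always have
\begin{equation}\label{inv}
\bar s_v-\bar s_{p(v)}\in I_v,\qquad \underline s_v\ge\underline s_{p(v)} .
\end{equation}
The first relation and the definition of $D_v$ give a), with constant functions $\tau$.

b) Only conjunctions separate $p(v)$ from $q$, so $p(v)$ and $q$ have the same window. Hence
$\ell_q\le\underline s_q\le\min\{e_q,\underline s_v\}=\ell_v\le e_q$.
If there is no predecessor, $p(v)$ has the window $\{0\}$ of the root.

c) Before the event, $w$ is unfixed and its parent is fixed, so $I_w$ is not a point and $w$ is temporal. Fixed nodes have fixed parents, so no node below $w$ has fired. Outside the subtree of $w$, reapplying \eqref{rec} changes nothing. After the event, \eqref{inv} gives $\ell_v\ge\underline s_{p(v)}\ge\underline s_w=t$.
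\end{proof}

\subsubsection{CBF design for each temporal node}
Each temporal node $v$ carries a CBF $\bb_v$ on $\R^n\times J_v$ and a function $\alpha_v$. When $w$ fires, the CBFs of $w$ and of the nodes below it are replaced, for instance by time translates as in \cite[Rem.~6]{YTD}. The other CBFs are kept. With the current values of all data, we require:
\begin{itemize}
\item[1)] $\bb_v$ is $C^1$;
\item[2)] if $t\in W_v$ and $\bb_v(x,t)\ge0$, then $x\in\X_v$;
\item[3)] if $v$ has a predecessor $q$ and has not fired, then $\bb_q(x,\ell_v)\ge0$ implies $\bb_v(x,\ell_v)\ge0$.
\end{itemize}
These are conditions 1)--3) of \cite[Sec.~III-D]{YTD}, with 2) and 3) slightly weakened. The second added assumption is the following.

\medskip
\noindent\textbf{(A2)} \emph{Initially $\bb_v(x_0,0)\ge0$ for each top-layer node $v$. If $w$ fires at time $t$, its new CBF satisfies $\bb_w(\x(t),t)\ge0$.}
\medskip

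The second part is automatic if $\{x:\bb_w(x,t)\ge0\}=\X_w$ for $t\in W_w$, as in the single-integrator design of \cite{YTD}.

\subsection{The overall algorithm}

At time $t$, the input is taken from the program
\begin{equation}\label{qp}
\begin{aligned}
&\min_{u\in U}\ u^TQu\\
&\text{s.t. \eqref{cbf} for $(\bb_v,\alpha_v)$, for all temporal $v$ with $t\in J_v$,}
\end{aligned}
\end{equation}
where $Q$ is a weight matrix. A run is \emph{feasible} if its input meets these constraints for almost all $t$.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a nested formula and $\psi$ any disjunct of $\hat\varphi$. Let the CBFs for $\mathcal T_\psi$ meet conditions 1)--3). Then the trajectory of every feasible run that obeys (A1) and (A2) satisfies $(\x,0)\models\varphi$.
\end{theorem}

\begin{proof}
Each node fires at most once, so there are finitely many events, at times $t_1\le\dots\le t_K$. Put $t_0=0$ and $t_{K+1}=\infty$. \emph{Stage} $k$ consists of the times $t_k\le t\le t_{k+1}$, together with the data in force after $k$ events. We claim that, for every stage and every temporal node $v$,
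\begin{equation}\label{claim}
\bb_v(\x(t),t)\ge0\quad\text{at all times $t\in J_v$ of that stage.}
\end{equation}
We use induction on $k$ and, within a stage, induction from the root down. Suppose $J_v$ meets stage $k$. By Lemma~\ref{lem:sign}, it suffices to check \eqref{claim} at the first common time, $t^*=\max\{\ell_v,t_k\}$.

Case a): $k=0$ and $v$ is top-layer, or $v$ fired at the $k$th event. Then $t^*=t_k$, and (A2) applies.

Case b): $k\ge1$, $v$ is outside the subtree of the node that fired, and $\ell_v\le t_k$. Then $t^*=t_k$ also belongs to stage $k-1$, in which $v$ had the same data.

Case c): otherwise, $v$ has a predecessor $q$, has not fired, and $t^*=\ell_v$. This is clear for $k=0$, and below the node that fired it is Lemma~\ref{lem:time}c). In the remaining situation $\ell_v>t_k$, which excludes both top-layer and fired nodes. Now $t^*\in J_q$ by Lemma~\ref{lem:time}b), so \eqref{claim} for $q$ and condition 3) apply. This proves the claim.

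Now take the final windows. The data of a temporal node $q$ were last set at a time no later than $\bar s_q$, by Lemma~\ref{lem:time}c). So \eqref{claim} holds on all of $W_q$ with the final CBF, and condition 2) gives $\x(W_q)\subseteq\X_q$. For a leaf $v$, let $q$ be the nearest temporal node at or above $v$; it exists because $\varphi$ is nested. Only conjunctions separate $v$ from $q$, so $W_v=W_q$ and $\X_q\subseteq\X_v$. Hence $\x(W_v)\subseteq\X_v$ at every leaf. Lemma~\ref{lem:time}a) and Theorem~\ref{thm:tree} give $(\x,0)\models\psi$, and \eqref{rewrite} gives $(\x,0)\models\varphi$.
\end{proof}

\begin{remark}[Relation to the printed statement]
Theorem~3 of \cite{YTD} assumes that $x_0$ lies in the root set, which we did not need, and it omits (A1) and (A2). Its proof nevertheless relies on conditions of this kind.

The first part of (A2) is a hypothesis of \cite[Prop.~1]{YTD}, from which the theorem is deduced. The second part is needed to carry that argument across an update. If one takes each CBF to be defined only where it is nonnegative, as the wording of \cite{YTD} allows, then (A2) is part of feasibility and (A1) is the only addition.

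As for (A1), the proof of \cite[Prop.~1]{YTD} ends by asserting that the windows form a valid coding. This fails as soon as a node fires before the start time eventually given to its parent.
\end{remark}

\begin{remark}[Other formulas]
Theorem~\ref{thm:main} holds for every formula $\varphi$, nested or not, if in addition $x_0$ lies in the root set of $\mathcal T_\psi$. Indeed, a leaf with no temporal node at or above it has window $\{0\}$, and its set contains the root set.
\end{remark}

\section{Case studies}

All examples use $\dot x=u$ on $\R$ with $|u|\le1$, $\alpha_v(r)=r$ and $Q=1$. As in \cite[Rem.~6]{YTD}, an event that lowers $\bar s_v$ by $\delta$ replaces $\bb_v(x,t)$ by $\bb_v(x,t+\delta)$.

\subsection{The path-by-path semantics}

In \cite[Defs.~13 and~14]{YTD}, a tree without $\vee$ is satisfied if each root-to-leaf path has its own coding, with constant shifts $\tau$, such that $\x(W_v)\subseteq\X_v$ along that path. Consider the unsatisfiable formula
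\[
\F_{[0,2]}\big(\G_{[1,2]}(x\le0)\wedge\G_{[1,2]}(x\ge1)\big).
\]
The two conjuncts have the sets $(-\infty,1]$ and $[0,\infty)$, their conjunction has $[0,1]$, and the root has $[-2,3]$. Let $\x$ equal $0$ on $[0,2]$, $t-2$ on $[2,3]$, and $1$ afterwards. It satisfies the first path with $\tau=0$ and the second with $\tau=2$, so it satisfies the tree. This refutes \cite[Thm.~2]{YTD} and one direction of \cite[Thm.~1]{YTD}.

For the other direction, $\x(t)=\operatorname{dist}(t,2\mathbb Z)$ satisfies $\G_{[0,2]}\F_{[0,2]}(x\le0)$. With a constant $\tau$, the tree demands $\x\le0$ on an interval of length $2$, which is false.

\subsection{Assumption (A1) cannot be dropped}

Let $x_0=0$ and
\[
\varphi=\F_{[0,3]}\big((x\ge3)\wedge\F_{[0,3]}(x\le2)\big).
\]
The temporal nodes are the conjunction $w$ and the leaf $v$ for $x\le2$. We have $\X_v=(-\infty,2]$ and $\X_w=[3,5]$, and the root set $[0,8]$ contains $x_0$. Initially $S_w=J_w=[0,3]$ and $S_v=J_v=[0,6]$. Take
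\[
\bb_w(x,t)=(x-t)(t+2-x),\qquad \bb_v(x,t)=8-t-x .
\]
These CBFs are valid, with $u=1$ and $u=-1$, respectively. They meet the design conditions of \cite{YTD}: $\bb_w(\cdot,3)$ and $\bb_v(\cdot,6)$ have zero superlevel sets $\X_w$ and $\X_v$, and $\{\bb_w(\cdot,0)\ge0\}=[0,2]\subseteq\{\bb_v(\cdot,0)\ge0\}$.

At $t=0$ the unguarded trigger fires $v$ (and its parent, which carries no CBF), although $w$ is unfixed. Then $S_v=J_v=\{0\}$ and $\bb_v=2-t-x$. The design conditions and (A2) still hold, and the constraint of $v$ at $t=0$ is $u\le1$. At $x=t$, the constraint of $w$ reads $2(u-1)\ge0$. Hence the program is feasible and $\x(t)=t$ on $[0,3]$.

At $t=3$ the node $w$ fires, but $v$ is already fixed and is not updated. No constraint remains after that, so $u=0$ and $\x(t)=\min\{t,3\}$. This trajectory violates $\varphi$, which refutes \cite[Thm.~3]{YTD} as printed. With (A1) enforced, the CBF of $v$ stays active and brings the state back to $2$ by time $6$.

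\subsection{Assumption (A2) cannot be dropped}

Let $x_0=-1$ and $\varphi=\F_{[0,2]}\G_{[1,2]}(x\ge0)$. The root set is $[-3,\infty)$, and its child $w$ has $\X_w=[-1,\infty)$. Give both temporal nodes the CBF $x+\gamma(t)$, where $\gamma(t)=(\max\{1-t/2,0\})^2$. It is valid, meets conditions 1)--3), and vanishes at $(x_0,0)$.

The node $w$ fires at $t=0$, in accordance with (A1), and both CBFs become $\bb(x,t)=x$. The constraint $u\ge-x$ is feasible and yields $\x(t)=-e^{-t}$ on $[0,2]$, after which $u=0$. The state stays negative, so $\varphi$ fails. Thus the second part of (A2) is needed.

For the first part, replace $\F_{[0,2]}$ by $\F_{[2,2]}$ and take $\gamma=0$. No event occurs and the root set is unchanged. The run is feasible, and again the state stays negative.

\section{Conclusions}

Under the design conditions of \cite{YTD} and assumptions (A1) and (A2), every feasible run of the sTLT-based controller satisfies its nested specification. The CBFs keep the state in the predicate sets on one consistent family of windows, and a single induction turns this into satisfaction of the formula. An implementation can enforce (A1) by testing the parent before a node fires. As in \cite{YTD}, feasibility of the online program remains a hypothesis.

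\end{document}
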